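# The Optimal Number of Proximity Steps for Composite Convex Minimization with Application to Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many imaging models minimize $f_1(Bu)+f_2(u)$, where $f_1$ is accessed through its proximity operator and the Hessian of $f_2$ is approximated by an easily inverted matrix $Q$. The known rates of fixed-point algorithms for this problem depend on the extreme eigenvalues of $BQ^{-1}B^T$. We determine, up to absolute constants, the least worst-case number of proximity steps that a deterministic algorithm needs for each given $B$, $Q$, quality of approximation and accuracy. It is an explicit sum over the spectrum, truncated at an index determined by both of its ends. We propose an algorithm that attains this number and prove a matching lower bound, valid even with adaptive step sizes and unlimited linear algebra. For smoothing blurs, the optimal count is polynomially smaller than the bounds for FISTA and Douglas–Rachford splitting.

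**Keywords:** proximity operator; quasi-Newton method; primal-dual; oracle complexity; image deblurring

## 1. Introduction

A standard way to restore an image is to solve

$$\min_{u\in\mathbb R^N} f_1(Bu)+f_2(u).\tag{1.1}$$

Here $f_1$ is a proper closed convex function on $\mathbb R^M$, $B\ne0$ is a matrix, and $f_2$ is a smooth data term. In total variation (TV) deblurring, for instance, $B$ is the discrete gradient. We suppose that a matrix $Q\succ0$ describes the curvature of $f_2$ within a factor $\beta\ge1$:

$$f_2-\tfrac12\|\cdot\|_Q^2\quad\text{and}\quad\tfrac\beta2\|\cdot\|_Q^2-f_2\quad\text{are convex}.\tag{1.2}$$

We also suppose that some pair $(u^*,v^*)$ satisfies

$$\nabla f_2(u^*)+B^Tv^*=0,\qquad v^*\in\partial f_1(Bu^*),\qquad\|v^*\|\le R.\tag{1.3}$$

This is automatic when $f_1$ is $R$-Lipschitz.

Fixed-point algorithms [2, 3, 4] solve (1.1) using the proximity operator of $f_1$ alone. Chen et al. [1] replaced their gradient step by a quasi-Newton step with a matrix $Q$ that the FFT inverts. Their motivation was the superlinear convergence of Newton-type methods. They proved convergence and observed a speed-up, but gave no rate. This raises a basic question: once linear algebra with $B$ and $Q$ is cheap, how many proximity steps are really necessary?

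Let $\sigma_1^2\ge\dots\ge\sigma_M^2\ge0$ be the eigenvalues of $BQ^{-1}B^T$. To reach $\|u-u^*\|_Q\le\varepsilon$, FISTA on the dual takes $O(R\sigma_1/\varepsilon)$ steps [5]. Douglas–Rachford splitting takes $O(\sqrt\beta\,\sigma_1/\sigma_M)$ steps per digit [6]. Low-rank metrics allow a reduction to low-dimensional equations [7, 8].

Bounds that use more of the spectrum are classical for conjugate gradients [9] and have been extended to other gradient methods [10, 11]. Recent work also treats first-order oracles with mismatched geometry or limited dimension [15, 16, 17]. These results count gradients or matrix products. Their lower bounds do not transfer to proximity steps, which are not local when the step size is free. The lower bounds for splitting methods in [13, 14] concern specially constructed problems of large dimension, rather than a prescribed pair $(B,Q)$.

In this paper we show that the required number of proximity steps has order $1+\mathcal S(\varepsilon)$, where

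$$\boxed{\ \mathcal S(\varepsilon)=\sum_{j=1}^{J}\log_+\frac{R\sigma_j}{j\,\varepsilon},\qquad J=\max\{j\le M:\sqrt\beta\,\sigma_j\ge j\,\sigma_{M+1-j}\}.\ }\tag{1.4}$$

Here $\log_+z=\log\max(1,z)$, and the constants are absolute. The upper bound always holds. The lower bound requires only $M\ge2$ and $\sqrt\beta\,\sigma_1\ge2\sigma_M$. Some such condition is necessary, since one step solves the problem when $\beta=1$ and $\sigma_1=\sigma_M$.

Thus $J$ replaces the square root of the condition number. If all but $r$ eigenvalues lie in an interval $[a,\kappa a]$ with $a>0$, then $J\le\max(r,\sqrt{\beta\kappa})$, whether the exceptional eigenvalues are huge or zero. As $\varepsilon\to0$, each digit costs order $\min(J,\operatorname{rank}B)$ steps. In particular, no deterministic algorithm has a superlinear worst-case rate.

Section 2 recalls the existing iteration and presents the new algorithm. Section 3 proves both bounds, and Section 4 applies them to deblurring.

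## 2. A fixed-point algorithm with memory

### 2.1. Existing fixed-point algorithms

Recall that $\operatorname{prox}_{tf}(z)$ minimizes $tf+\frac12\|\cdot-z\|^2$. By Moreau's identity, evaluating a proximity operator of $f_1$ is equivalent to evaluating one of the conjugate $f_1^*$. After rescaling the dual variable, the iteration of [1] reads

$$v^{k+1}=\operatorname{prox}_{\lambda f_1^*}\!\big(v^k+\lambda B\big[u^k-Q^{-1}(\nabla f_2(u^k)+B^Tv^k)\big]\big),$$

$$u^{k+1}=u^k-Q^{-1}(\nabla f_2(u^k)+B^Tv^{k+1}),$$

with $\lambda\le\sigma_1^{-2}$. A single large eigenvalue therefore restricts every step.

Until Section 4 we normalize $Q=I$ and $R=1$. This amounts to using the variable $Q^{1/2}u$, the matrix $RBQ^{-1/2}$ and the function $f_1(\cdot/R)$. It replaces $\sigma_j$ by $R\sigma_j$, and quasi-Newton steps become gradient steps. Put $\tau_j=\sigma_j/j$ and $\tau_{M+1}=0$.

### 2.2. Proposed algorithm

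We use each evaluation as an inequality that locates $w^*=(u^*,v^*)$. Given a center $\bar w=(\bar u,\bar v)$ and parameters $\rho\ge1$, $t>0$, compute $x$ and $p$ with

$$\|\nabla f_2(x)+B^T\bar v+\rho(x-\bar u)\|\le\tfrac\rho2\|x-\bar u\|,\qquad p=\operatorname{prox}_{tf_1^*}(\bar v+tB\bar u).\tag{2.1}$$

The point $x$ approximately minimizes $f_2+\langle B^T\bar v,\cdot\rangle+\frac\rho2\|\cdot-\bar u\|^2$. Starting from $\bar u$, it suffices to reduce the distance to the minimizer by the factor $3+2\beta$. This takes $O(\sqrt\beta\log2\beta)$ accelerated gradient steps [20], or one step if $\beta=1$, and does not involve $f_1$.

Let $y=B\bar u-(p-\bar v)/t\in\partial f_1^*(p)$ and $g=\nabla f_2(x)$. For $w=(u,v)$ define

$$\varphi(w)=\langle y-Bu,v-p\rangle+\langle g+B^Tv,u-x\rangle+\tfrac12\|u-x\|^2+\tfrac1{2\beta}\|g+B^Tv\|^2.\tag{2.2}$$

The terms bilinear in $(u,v)$ cancel, so

$$\varphi(w)=\ell(w)+\tfrac12\|w-\bar w\|_P^2,\qquad P=\operatorname{diag}(I,BB^T/\beta),$$

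with $\ell$ affine. At $w^*$, the first term of (2.2) is nonpositive by monotonicity. The sum of the other three is nonpositive by strong monotonicity and cocoercivity of $\nabla f_2$. Hence

$$\ell(w^*)\le\varphi(w^*)\le0.\tag{2.3}$$

The algorithm runs in stages with parameters

$$\eta_s=2^{-s}\sigma_1,\qquad\rho_s=1+\#\{j\le J:\tau_j>\eta_s\},\qquad\mu_s=\max(\eta_s,\tau_{J+1})^2.$$

Let $\bar s\ge1$ be the least index with $\eta_{\bar s}\le\varepsilon/3$. With the absolute constant $c_0$ of Proposition 3.2, put

$$n_0=\lceil648/c_0\rceil,\qquad T=(2n_0+5)\sum_{s<\bar s}\rho_s.$$

**Algorithm 1.**

*Initialization.* Choose $u^0$ with $\|\nabla f_2(u^0)\|\le\sigma_1$. Set $\Psi(w)=\frac{T}{2\sigma_1^2}\|u-u^0\|^2+T\|v\|^2$.

*Main iteration.* For $s=0,\dots,\bar s-1$, set

$$\rho=\rho_s,\qquad t=\frac1{\rho_s\mu_s},\qquad\theta=\frac{3T}{n_0\rho_s\eta_s^2},$$

and repeat the following until $n_0\rho_s$ serious steps have been taken.

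1. Let $\bar w$ be the mean of the probability density proportional to $e^{-\Psi}$.
2. Compute (2.1), form $\varphi$ and $\ell$, and let $\nu=(\mathbb E\,\ell^2)^{1/2}$ under the same density.
3. If $\theta\nu\le\frac12$, add $\theta\varphi$ to $\Psi$ (*serious step*). Otherwise add $(\ell_+)^2/\nu^2$ to $\Psi$ (*null step*).

*Output.* The minimizer $(\hat u,\hat v)$ of $\Psi$.

Each iteration uses one proximity step. Inequalities of type (2.3) come from projective splitting [18], and the relative error test comes from [19]. Serious steps resemble estimate sequences [20], and null steps resemble center-of-gravity cuts [12, 21]. The analysis uses a log-determinant, as Vaidya's method does [22]. The new point is a single potential under which the costs of the two kinds of step add.

## 3. Complexity analysis

### 3.1. Preliminaries

**Definition 3.1.** A *call* chooses $z\in\mathbb R^M$ and $t>0$, and receives $\operatorname{prox}_{tf_1}(z)$ together with the value of $f_1$ there. Consider deterministic algorithms that know $B,Q,\beta,R$ and $f_2$, but access $f_1$ only by calls. Let $\mathcal N(\varepsilon)$ be the least number of calls with which such an algorithm guarantees $\|\hat u-u^*\|_Q\le\varepsilon$ on all problems satisfying (1.2) and (1.3).

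The inequality defining $J$ holds for every $j\le J$, since its left side is nonincreasing and its right side nondecreasing. Also $2\tau_j\le\tau_{\lfloor j/2\rfloor}$ for $j\ge2$, which gives

$$\mathcal S(\varepsilon/2)\le1+3\mathcal S(\varepsilon).\tag{3.1}$$

**Proposition 3.2.** *There is an absolute $c_0>0$ such that every real log-concave random variable with $\mathbb EX\ge0$ and $\mathbb EX^2=1$ satisfies*

$$\mathbb Ee^{|X|/2}\le e^2,\qquad\mathbb Ee^{-(X_+)^2}\le e^{-c_0}.$$

*Proof.* A log-concave variable with $\mathbb EX^2=1$ satisfies $\Pr(|X|>z)\le e^{1-z}$ [23, Section 5]. Integration gives $\mathbb Ee^{|X|/2}\le2\sqrt e$ and $\mathbb EX^4\le65$. By Hölder's inequality $\mathbb E|X|\ge65^{-1/2}$, so $\mathbb EX_+\ge1/17$. Since $\mathbb EX_+\le1/34+\Pr(X>1/34)^{1/2}$, we get $\Pr(X>1/34)\ge34^{-2}$. The second claim follows. ∎

**Proposition 3.3.** *Let $\Psi$ be strongly convex with Lipschitz gradient and $\nabla^2\Psi\preceq\Gamma$ almost everywhere. Define*

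$$U(\Psi,\Gamma)=\log\int e^{-\Psi}+\tfrac12\log\det\frac{\Gamma}{2\pi}.$$

*Then $U(\Psi,\Gamma)\ge-\min\Psi$. Moreover, for every $\bar w$, $P\succeq0$ and $\theta\ge0$,*

$$U\big(\Psi+\tfrac\theta2\|\cdot-\bar w\|_P^2,\ \Gamma+\theta P\big)\le U(\Psi,\Gamma).$$

*Proof.* For the first claim, integrate the bound $\Psi(w)\le\min\Psi+\frac12\|w-\arg\min\Psi\|_\Gamma^2$.

Under the density proportional to $e^{-\Psi}$, integration by parts gives

$$\mathbb E[(w-\mathbb Ew)\nabla\Psi^T]=I,\qquad\mathbb E[\nabla\Psi\nabla\Psi^T]=\mathbb E\nabla^2\Psi\preceq\Gamma.$$

Taking a Schur complement yields the Cramér–Rao inequality $\operatorname{Cov}(w)\succeq\Gamma^{-1}$. Apply it to the perturbed function. The derivative in $\theta$ of the left side of the second claim is then

$$-\tfrac12\mathbb E\|w-\bar w\|_P^2+\tfrac12\operatorname{tr}\big(P(\Gamma+\theta P)^{-1}\big)\le0.\qquad∎$$

### 3.2. Convergence of Algorithm 1

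The first step is to bound the slope of $\ell$ by its value at the center. Put

$$W_s=\operatorname{diag}\Big(I+\frac{B^TB}{\rho_s^2\mu_s},\ \ \mu_sI+\frac{BB^T}{\rho_s^2}+\frac{BB^T}\beta\Big).$$

**Lemma 3.4.** *In stage $s$, the vector $a=\nabla\ell$ satisfies $\|a\|_{W_s^{-1}}^2\le18\rho_s\,\ell(\bar w)$.*

*Proof.* Write $d=p-\bar v$, $\delta=x-\bar u$, $r=g+B^T\bar v$ and

$$Z=\|d\|^2/t+\rho\|\delta\|^2+\|r\|^2/\rho.$$

Squaring the test in (2.1) gives $-\langle r,\delta\rangle\ge\|r\|^2/(2\rho)+3\rho\|\delta\|^2/8$. Therefore $\ell(\bar w)\ge\|d\|^2/t-\langle r,\delta\rangle\ge Z/3$. Differentiating (2.2) gives

$$a=\big(B^Td-\delta+r,\ \ -d/t-B\delta+Br/\beta\big).$$

In each block, the three summands have squared $W_s^{-1}$-norms at most $\rho\|d\|^2/t$, $\rho^2\|\delta\|^2$ and $\|r\|^2$, respectively. Hence $\|a\|^2_{W_s^{-1}}\le6\rho Z$. ∎

**Theorem 3.5.** *Algorithm 1 makes at most $C(1+\mathcal S(\varepsilon))$ calls, where $C$ is absolute. Its output satisfies*

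$$\|\hat u-u^*\|^2+\beta^{-1}\|B^T(\hat v-v^*)\|^2\le\varepsilon^2.$$

*Proof.* Strong monotonicity gives $\|u^0-u^*\|\le\|\nabla f_2(u^0)+B^Tv^*\|\le2\sigma_1$. By (2.3), we therefore have $\Psi(w^*)\le3T$ throughout.

Let $G_0$ be the Hessian of the initial $\Psi$. At the start of stage $s$, the initial term and the serious steps together have Hessian

$$G_0+T(\eta_s^{-2}-\sigma_1^{-2})P\ \succeq\ \frac T{\eta_s^2}\operatorname{diag}\big(I,\ \eta_s^2I+BB^T/\beta\big).\tag{3.2}$$

For the analysis we maintain a matrix $G$ that is diagonal in fixed eigenbases of $B^TB$ and $BB^T$. It starts at $G_0$, and each serious step adds $\theta P$. At the start of stage $s$, we raise its diagonal entries just enough to ensure

$$G\succeq\frac T{3\eta_s^2}W_s.\tag{3.3}$$

Let $\Gamma=G+\sum2aa^T/\nu^2$, the sum being over past null steps. Then $\nabla^2\Psi\preceq\Gamma$. The potential $U=U(\Psi,\Gamma)$ starts at $0$ and changes in three ways.

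*Start of a stage.* By (3.2), an entry of $G$ belonging to the eigenvalue $\sigma_j^2$ can need raising only if

$$\sigma_j^2>\rho_s^2\mu_s,\qquad\text{or, in the second block,}\qquad\mu_s>\eta_s^2+\sigma_j^2/\beta.$$

Since $\tau_{\rho_s}^2\le\mu_s$, the first case forces $j<\rho_s$. The second forces $\eta_s<\tau_{J+1}$, so $J<M$ and $\rho_s=J+1$. Maximality of $J$ then gives $\mu_s=\tau_{J+1}^2<\sigma_{M-J}^2/\beta$, whence $j>M-J$.

Thus at most $3(\rho_s-1)$ entries are raised, and none when $s=0$. For $s\ge1$ we have $W_s/\eta_s^2\preceq16W_{s-1}/\eta_{s-1}^2$, so each is raised by a factor at most $16$. Because $\Gamma\succeq G$, adding a positive semidefinite matrix increases $\log\det\Gamma$ by no more than it increases $\log\det G$. Hence $U$ increases by at most $\frac32\rho_s\log16\le5\rho_s$.

*Serious step.* By Lemma 3.4, $\mathbb E\ell=\ell(\bar w)\ge0$. Affine images of log-concave laws are log-concave, so Proposition 3.2 applies to $\ell/\nu$ unless $\ell\equiv0$. Adding $\theta\ell$ to $\Psi$ therefore increases $U$ by at most $2$. Adding the quadratic part of $\theta\varphi$ does not increase $U$, by Proposition 3.3.

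*Null step.* The term $\log\int e^{-\Psi}$ falls by at least $c_0$. Use (3.3), Lemma 3.4, $\ell(\bar w)\le\nu$ and $\theta\nu>\frac12$. The determinant term then rises by at most

$$\frac{\|a\|_{G^{-1}}^2}{\nu^2}\le\frac{162\,\ell(\bar w)}{n_0\theta\nu^2}\le\frac{324}{n_0}\le\frac{c_0}2.$$

By the choice of $T$, at any time when $k$ null steps have been taken,

$$-3T\le-\min\Psi\le U\le T-c_0k/2.$$

So $k\le8T/c_0$, and the algorithm stops after $O(T)$ calls. The same inequalities give $\Psi(w^*)-\min\Psi\le4T$. By (3.2) with $s=\bar s$, the error in the statement is at most $8\eta_{\bar s}^2\le\varepsilon^2$.

Finally, $\bar s\le1+\log_+(3\sigma_1/\varepsilon)/\log2$. Each index $j\le J$ is counted in $\rho_s$ for at most $\log_+(6\tau_j/\varepsilon)/\log2$ stages. Thus $\sum_{s<\bar s}\rho_s\le1+3\mathcal S(\varepsilon/6)$, and (3.1) completes the proof. ∎

### 3.3. The lower bound

Assume $M\ge2$ and $\sqrt\beta\,\sigma_1\ge2\sigma_M$. We use a resisting oracle [12], which constructs $f_1$ while answering the calls. The number of calls may be far larger than the dimension, so the oracle must reuse directions that have already been explored.

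Let $\psi_1,\dots,\psi_M$ be orthonormal eigenvectors of $BB^T$ for $\sigma_1^2,\dots,\sigma_M^2$. Let $\hat Q$ equal $I$ on the span of the vectors $B^T\psi_j$ with $j\le\lceil M/2\rceil$, and $\beta I$ on its orthogonal complement. Take $f_2=\frac12\|\cdot\|_{\hat Q}^2$, and put $A=B\hat Q^{-1}B^T$ and $h=f_1^*$. The optimality conditions say that $v^*$ minimizes

$$F=h+\tfrac12\|\cdot\|_A^2$$

and that $u^*=-\hat Q^{-1}B^Tv^*$. With $J'=\min(J,\lfloor M/2\rfloor)\ge J/3$, the eigenvalues $\alpha_j$ of $A$ satisfy

$$\alpha_1\ge4\alpha_M,\qquad\alpha_j=\sigma_j^2\ge j^2\alpha_{M+1-j}\quad(j\le J').\tag{3.4}$$

*Coordinates.* Write the original dual variable as $c+\eta\Lambda v$. The center $c$ starts at $0$, and $\eta>0$ is the current *scale*. The fixed matrix $\Lambda\succ0$ is diagonal in the basis $(\psi_j)$, with $\Lambda\psi_1=\psi_1/\sigma_1$. In the variable $v$, the function $\eta^{-2}F$ again has the form $h+\frac12\|\cdot\|_A^2$, where $A$ now means $\Lambda A\Lambda$ and $h$ absorbs the affine terms. In particular $A\psi_1=\psi_1$. A call prescribes $q$ and $t$, and asks for $h(p)$ and the pair $y\in\partial h(p)$ with

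$$p+t\Lambda^{-2}y=q.$$

*Records.* We store each answer as $(p,y,H,D)$, where $H=h(p)$ and $D=\langle p,y\rangle-H$. Its *plane* is $\langle y,\cdot\rangle-D$. Every call is answered using

$$\max\{\chi,\ \text{all recorded planes}\},\tag{3.5}$$

where $\chi$ is a finite convex function with $\chi(p)\le H$ for every record. By induction, every recorded plane lies below every recorded point. Hence (3.5) agrees with all earlier answers.

*Moves.* The move $(e,\delta)$ replaces $c$ by $c+\eta\Lambda e$ and $\eta$ by $\delta\eta$. It transforms a record into $\big((p-e)/\delta,\ (y+Ae)/\delta,\ H'/\delta^2,\ D'/\delta^2\big)$, where

$$H'=H+\langle Ae,p\rangle-\tfrac12\|e\|_A^2,\qquad D'=D-\langle y,e\rangle-\tfrac12\|e\|_A^2.\tag{3.6}$$

Fix two seminorms $|\cdot|$ and $|\cdot|_\circ$, both at least $|\langle\psi_1,\cdot\rangle|$. A record has *margin* $\omega$ if

$$H\ge\omega(1+|p|),\qquad D\ge\omega(1+|y|_\circ).$$

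**Lemma 3.6.** *Suppose that the algorithm has stopped, all records have margin $1$, and $\|c\|+\eta/\sigma_1\le1$. Then its error is at least $\eta$ on some admissible problem with finite-valued $f_1$.*

*Proof.* After either move $(\pm\psi_1,1)$, all values $H,D$ are nonnegative by (3.6). Taking $\chi=0$ in (3.5) gives a function that agrees with all records and makes the new center a minimizer of $F$. Adding the indicator of a sufficiently large ball preserves these properties and makes $f_1$ finite.

In the original variables, the two dual solutions $c\pm\eta\psi_1/\sigma_1$ have norm at most $1$. The corresponding primal solutions are $2\eta$ apart, while the output is the same for both. ∎

We first treat the contribution of the largest eigenvalue.

**Lemma 3.7.** $\mathcal N(\varepsilon)\ge\log_{1200}\big(\sigma_1/(8\varepsilon)\big)$.

*Proof.* Take $\Lambda=I/\sigma_1$, both seminorms Euclidean, and initial scale $\sigma_1/8$. We maintain margin $100$.

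The extreme eigenvalues of $A$ are $1$ and a number at most $1/4$. Considering $t\le2$ and $t\ge2$ separately gives $\|I-tA\|\ge(1+t)/6$ for all $t>0$. Given a call $p+ty=q$, we can therefore choose $\|e\|=6$ with $\|q-(I-tA)e\|\ge1+t$. After the move $(e,1)$, the call has $\|q\|\ge1+t$, and the records still have margin $1$ by (3.6).

Answer with the Huber function $\chi$, equal to $\frac12\|v\|^2$ on the unit ball and $\|v\|-\frac12$ outside it. The old planes are negative on that ball. If $\|p\|<1$, then $y=p$, contradicting $\|q\|\ge1+t$. Thus $\|p\|\ge1$ and $H\ge\|p\|-\frac12\ge(1+\|p\|)/4$.

Restricting the supremum in $D=h^*(y)$ to the unit ball gives $D\ge\chi(y)$. Then $\langle p,y\rangle=H+D\ge\|p\|/2$, so $\|y\|\ge\frac12$ and $D\ge(1+\|y\|)/12$. The move $(0,1/1200)$ restores margin $100$.

The center stays within $\frac68\sum_{k\ge0}1200^{-k}<\frac78$ of the origin. After $k$ calls, Lemma 3.6 gives an error of at least $1200^{-k}\sigma_1/8$. ∎

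The next lemma allows directions to be reused. Its freezing and vertex arguments are in the spirit of discrepancy theory [24].

**Lemma 3.8.** *Let finitely many $b_i\in\mathbb R^L$ satisfy $\sum\|b_i\|^2\le n\le L/12$. One can choose orthonormal vectors $\xi_1,\dots,\xi_n$ successively, each orthogonal to any $2n$ vectors prescribed at its step, such that for all $i,k$,*

$$|\langle b_i,\xi_k\rangle|\le L^{-1/2},\qquad|\langle b_i,\xi_1+\dots+\xi_k\rangle|\le2.$$

*Proof.* Work in the span $V$ of the eigenvectors of $\sum b_ib_i^T$ with eigenvalue at most $\frac12$. Its codimension is at most $2n$. For $z=\xi_1+\dots+\xi_{k-1}\in V$ we have $\sum\langle b_i,z\rangle^2\le n/2$. So at most $n/2$ indices satisfy $|\langle b_i,z\rangle|>1$.

Require orthogonality to these $b_i$, to the earlier $\xi$'s and to the prescribed vectors. The remaining subspace $V'\subset V$ has dimension at least $L-6n\ge L/2$. The polyhedron

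$$\{\xi\in V':|\langle b_i,\xi\rangle|\le L^{-1/2}\text{ for all }i\}$$

contains a line through $0$ or has a vertex. At a vertex at least $L/2$ constraints are tight, so $\frac12\le\sum\langle b_i,\xi\rangle^2\le\frac12\|\xi\|^2$. In either case the polyhedron contains a unit vector, which we take as $\xi_k$. Partial sums exceeding $1$ in absolute value do not change, and the others change by at most $1$. ∎

Let $m^*$ be the largest $m\ge9$ such that $2^{m+1}\le J'$ and $\bar\tau_m:=\tau_{2^{m+1}}\ge512\varepsilon$. Suppose for now that it exists. For $9\le m\le m^*$, define the *block* $X_m\oplus Y_m$ by

$$X_m=\operatorname{span}\{\psi_j:2^m<j\le2^{m+1}\},\qquad Y_m=\operatorname{span}\{\psi_{M+1-j}:2^m<j\le2^{m+1}\}.$$

Set $\Lambda=2^{m/2}/\sigma_{2^{m+1}}$ on this block, and $\Lambda=1/\sigma_1$ on the orthogonal complement of all blocks. By (3.4), the rescaled matrix satisfies

$$A\succeq2^mI\ \text{ on }X_m,\qquad A\preceq2^{-m}I\ \text{ on }Y_m.\tag{3.7}$$

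With subscripts denoting projections, use the seminorms

$$|p|^2=\langle\psi_1,p\rangle^2+\sum_m\big(\|p_{X_m}\|^2+2^{-m}\|p_{Y_m}\|^2\big),$$

$$|y|_\circ^2=\langle\psi_1,y\rangle^2+\sum_m\big(2^{-m}\|y_{X_m}\|^2+\|y_{Y_m}\|^2\big).$$

Both are at most the Euclidean norm. A *round* on block $m$ answers $2^m/512$ calls and then makes one move.

**Lemma 3.9.** *Suppose that earlier rounds used blocks of index at most $m$, and that the records made $i\ge1$ rounds ago have margin $64^i$. Then a round on block $m$ can be played, ending with a move $(e,1/128)$ with $e\in X_m\oplus Y_m$ and $|e|\le\frac12$, after which the margin condition holds again.*

*Proof.* Write $X=X_m$, $Y=Y_m$, $L=2^m$ and $n=L/512$. Call the records of earlier rounds *old*.

*Choice of directions.* Apply Lemma 3.8 in $X$ and in $Y$ to the following vectors, taken over all old records:

$$\frac{32p_X}H,\ \frac{32y_X}{\sqrt L\,D}\in X,\qquad\frac{32p_Y}{\sqrt L\,H},\ \frac{32y_Y}D\in Y.$$

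For a record made $i$ rounds ago, each has norm at most $2^{-i}$. Their squared norms therefore sum to at most $2n\sum_{i\ge1}4^{-i}\le n$ in each space.

At the $k$th call of the round, choose $\xi_k\in X$ and $\zeta_k\in Y$ orthogonal to its vector $q_k$ and to this round's answers $p_l,y_l$ with $l<k$. Put $a_k=\xi_k+\zeta_k$ and $z_k=\xi_1+\dots+\xi_k$. Every old record satisfies

$$|\langle a_k,p\rangle|,\ |\langle z_k,p\rangle|\le\frac H{16},\qquad|\langle a_k,y\rangle|,\ |\langle\zeta_1+\dots+\zeta_k,y\rangle|\le\frac D{16}.\tag{3.8}$$

*Answers.* Use (3.5) with

$$\chi_k(v)=1+|v|+5\langle z_k,v\rangle+\max(0,-\langle a_k,v\rangle).$$

For old records, (3.8) gives $\chi_k(p)\le H$. For $l<k$, orthogonality gives $\chi_k(p_l)\le\chi_l(p_l)\le H_l$. Hence this choice is allowed.

*The move.* After $n$ calls, take $e=e_X+e_Y$ with

$$e_X=-5(A|_X)^{-1}z_n,\qquad e_Y=6(\zeta_1+\dots+\zeta_n).$$

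From (3.7) and $11\sqrt{n/L}\le\frac12$ we obtain

$$|e|,\ |Ae|_\circ,\ \|e\|_A\le\tfrac12,\qquad|\langle Ae_Y,p\rangle|\le\tfrac12|p|,\qquad|\langle y,e_X\rangle|\le\tfrac12|y|_\circ.$$

Thus (3.6) yields

$$H'\ge H-5\langle z_n,p\rangle-\tfrac12(1+|p|),\qquad D'\ge D-\langle y,e_Y\rangle-\tfrac12(1+|y|_\circ).\tag{3.9}$$

For old records, (3.8) gives $H'\ge H/2$ and $D'\ge D/2$. For a new record, $H_k\ge\chi_k(p_k)$ and $\langle z_n,p_k\rangle=\langle z_k,p_k\rangle$. Hence $H_k'\ge\frac12(1+|p_k|)$.

*The new planes.* We show by induction on $k$ that the concave function

$$\Phi(y,D)=D-\langle y,e_Y\rangle-1-|y|_\circ$$

is nonnegative at $(y_k,D_k)$. By the subdifferential rule for a maximum, $(y_k,D_k)$ is a convex combination of previously recorded planes and one tangent plane of $\chi_k$ at $p_k$. Let $\pi_0$ be the weight of the tangent plane and $\pi_i$ the weights of the old planes.

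The tangent plane has $D=-1$ and slope

$$\tilde y=g+5z_k-\vartheta a_k,$$

where $g\in\partial|\cdot|(p_k)$ and $\vartheta\in[0,1]$. Here $\vartheta=1$ if $\langle a_k,p_k\rangle<0$. We have $\|g\|\le1$, $\langle g,e_Y\rangle\le|e_Y|\le1$ and $|\tilde y|_\circ\le3$. Consequently,

$$\Phi(\tilde y,-1)\ge-6(1-\vartheta),\qquad\langle a_k,\tilde y\rangle\ge5-\sqrt2-2>1.$$

An old plane satisfies $\Phi(y,D)\ge D/2\ge6|\langle a_k,y\rangle|$ by (3.8). An earlier plane of this round satisfies $\Phi\ge0$ and $\langle a_k,y\rangle=0$. There are two cases.

- Suppose $\langle a_k,y_k\rangle>0$. Since $a_k\perp q_k$ and $\Lambda$ is scalar on the block, $\langle a_k,p_k\rangle<0$. Then $\vartheta=1$, and concavity gives $\Phi(y_k,D_k)\ge0$.
- Suppose $\langle a_k,y_k\rangle\le0$. Then $\pi_0\le\sum_{\rm old}\pi_i|\langle a_k,y_i\rangle|$. Concavity gives $\Phi(y_k,D_k)\ge-6\pi_0+6\sum_{\rm old}\pi_i|\langle a_k,y_i\rangle|\ge0$.

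Neither case depends on the step size of the call. By (3.9), $D_k'\ge\frac12(1+|y_k|_\circ)$.

Finally, for $\delta=1/128$ we have $1+|p-e|/\delta\le(1+|p|)/\delta$, and likewise for $y+Ae$. After the move, the new records therefore have margin $64$, and the old margins are multiplied by $64$. ∎

We can now prove the main result.

**Theorem 3.10.** *There are absolute constants $c_1,c_2>0$ such that, whenever $M\ge2$ and $\sqrt\beta\,\sigma_1\ge2\sigma_M$,*

$$c_1(1+\mathcal S(\varepsilon))\le1+\mathcal N(\varepsilon)\le c_2(1+\mathcal S(\varepsilon))\qquad\text{for all }\varepsilon>0.$$

*The lower bound holds already for one known quadratic $f_2$ and finite-valued $f_1$.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound, suppose first that $m^*$ exists. Call block $m$ *available* at level $s\ge1$ if

$$2\varepsilon\,128^s\le2^{m-m^*-1}\bar\tau_m.$$

Block $m^*$ is available at level $1$. Start at the largest level with an available block and descend to level $1$. At level $s$, play a round at scale $\eta=2\varepsilon\,128^s$ on the largest available block $m(s)$. The block indices do not decrease in time, so Lemma 3.9 applies. If the algorithm stops early, complete the rounds with dummy calls.

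A round on block $m$ moves the center by $\eta\|\Lambda e\|\le\eta/(4\bar\tau_m)$, because $\|e\|\le2^{m/2}|e|$. Summing over levels and then over blocks gives $\|c\|\le\frac12$. The final scale is $2\varepsilon\le\sigma_1/2$. By Lemma 3.6, the error can still exceed $\varepsilon$. Hence

$$\mathcal N(\varepsilon)\ge\sum_s2^{m(s)-9}\ge2^{-10}\sum_{m=9}^{m^*}2^m\,\#\{s:\text{block }m\text{ is available at level }s\}.$$

The count on the right is at least $\log_{128}\big(2^{m-m^*}\bar\tau_m/(512\varepsilon)\big)$. We also have $\mathcal N(\varepsilon)\ge2^{m^*-9}$ and $\sum_{m\le m^*}2^m(m^*-m)\le2^{m^*+1}$. Therefore

$$\sum_{1024\le j\le J'}\log_+\frac{\tau_j}{512\varepsilon}\le\sum_{m=9}^{m^*}2^{m+1}\log\frac{\bar\tau_m}{512\varepsilon}\le C\,\mathcal N(\varepsilon).$$

If $m^*$ does not exist, the sum on the left is zero.

By Lemma 3.7, the terms with $j<1024$ total $O(1+\mathcal N(\varepsilon))$. The terms are nonincreasing and $J'\ge J/3$, so $\mathcal S(512\varepsilon)=O(1+\mathcal N(\varepsilon))$. Applying (3.1) nine times finishes the proof. ∎

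## 4. Examples

### 4.1. Gaussian image deblurring

Consider $\min_v h(v)+\frac12\|Kv-b\|^2$, where the image $v$ has $M$ pixels, some solution has norm at most $R$, and $h$ is accessed through the denoiser $\operatorname{prox}_{th}$. This is the dual of (1.1) with $f_1=h^*$, $B=K^T$, $f_2=\frac12\|\cdot-b\|^2$, $Q=I$ and $\beta=1$. Changing $b$ only adds an affine function to $h$. Theorems 3.5 and 3.10 therefore give the optimal number of denoiser calls for $\|K(\hat v-v^*)\|\le\varepsilon$, with $\sigma_j$ the singular values of the blur.

If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>0$ and $M$ is large, then $J\asymp M^{\alpha/(1+\alpha)}$. Formula (1.4) gives the following orders.

| Regime | Bounds from [5, 6] | Optimal |
|---|---|---|
| $M^{-\alpha}\le\varepsilon/R\le1$ | $R/\varepsilon$ | $(R/\varepsilon)^{1/(1+\alpha)}$ |
| Per digit, as $\varepsilon\to0$ | $M^\alpha$ | $M^{\alpha/(1+\alpha)}$ |

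For $K=(I-\Delta)^{-1}$ on an $n\times n$ discretization of the unit torus, $\alpha=1$. The cost per digit falls from $n^2$ to $n$. If $\sigma_j\le Ce^{-cj}$, as for a planar Gaussian blur of fixed physical width, then $O(1+\log_+^2(R/\varepsilon))$ calls suffice at every resolution.

The formula also shows when nothing can be gained. The experiments in [1] use the periodic gradient $B$ and $Q=K^TK+0.1B^TB$, with $\|K\|\le1$. Consider the quadratic subproblem with this Hessian on a grid of even side. Then $M=2N$, $J\ge N$ and $\sigma_1^2\le10$. At half of the frequencies the symbol of $B^TB$ is at least $4$, so $\sigma_{N/2}^2\ge4/1.4$. Hence $1+\mathcal N(\varepsilon)\asymp R/\varepsilon$ for $1\le R/\varepsilon\le N$. In this range dual FISTA is optimal, and a deterministic method with a better order must use specific properties of the regularizer.

### 4.2. Rayleigh image deblurring

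The speckle model in [1] has $f_2(u)=\sum_i(b-Ku)_i^2/(Ku)_i$, with Hessian $K^T\operatorname{diag}\big(2b_i^2/(Ku)_i^3\big)K$. Suppose that $K$ is invertible and that all $b_i$ and $(Ku^*)_i$ lie in a known interval $[l_0,l_1]\subset(0,\infty)$. Continue each summand outside this interval by its second-order Taylor polynomial at the nearer endpoint. The solution is unchanged, and (1.2) holds with

$$Q=2l_0^2l_1^{-3}K^TK,\qquad\beta=(l_1/l_0)^5.$$

For TV regularization $M=2N$, so every nonzero $\sigma_j$ has $j\le J$, whatever the value of $\beta$. Given $Q$, the bound on the number of proximity steps is therefore independent of $\beta$. The mismatch between the frozen matrix and the true Hessian costs only gradient evaluations.

## 5. Conclusion

We have determined the order of the number of proximity steps needed for (1.1), for each transform $B$ and each quasi-Newton matrix $Q$. Outlying eigenvalues at both ends of the spectrum have an additive cost, and no deterministic choice of step sizes, metrics or memory improves on (1.4).

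The result counts calls in the worst case over regularizers, and the lower bound is proved for deterministic algorithms. The constants in Algorithm 1 are large. Its centers require log-concave integrals whose dimension, after the Gaussian part is integrated out, is at most the number of null steps. We make no claim about practical running time. Attaining (1.4) with inexpensive low-rank updates remains open.

## References

[1] D.-Q. Chen et al., Fixed point algorithm based on quasi-Newton method for convex minimization problem with application to image deblurring, arXiv:1412.4438.

[2] C. A. Micchelli, L. Shen, Y. Xu, Proximity algorithms for image models: denoising, Inverse Problems 27 (2011).

[3] I. Loris, C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, Inverse Problems 27 (2011).

[4] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Problems 29 (2013).

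[5] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014).

[6] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

[7] S. Becker, J. Fadili, P. Ochs, On quasi-Newton forward-backward splitting: proximal calculus and convergence, SIAM J. Optim. 29 (2019).

[8] X. Li, Y. Yuan, A decomposed bilevel search for variable-metric proximal gradient methods, arXiv:2608.25557.

[9] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986).

[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218.

[11] N. Doikov, A. Rodomanov, Polynomial preconditioning for gradient methods, arXiv:2301.13194.

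[12] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.

[14] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021).

[15] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687.

[16] T. Loginov et al., The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

[17] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.

[18] J. Eckstein, B. F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008).

[19] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999).

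[20] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[21] D. Bertsimas, S. Vempala, Solving convex programs by random walks, J. ACM 51 (2004).

[22] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Program. 73 (1996).

[23] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).

[24] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981).
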